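# Separating a time trend from an unknown function of a unit root regressor: Cauchy tails and a logarithmic price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the time trend of an additive regression can be estimated when another component is an unknown function of an integrated regressor, restricted only by a bound on its oscillation over unit intervals. Let the trend have Hölder smoothness $s>0$ and put $\delta_n=n^{-s/(2s+1)}$. Suppose that the errors are exogenous Gaussian white noise and that the increments of the regressor form a Gaussian moving average of finite order with known coefficients. Then the minimax probability of an $L_2$ error above $\lambda\delta_n$ has exact order $1/\lambda$ for $1\le\lambda\le c\log n$. Stone's rate is therefore attainable in probability, but the minimax mean integrated squared error has order $\delta_n^2\log n$. We find the order of every moment of the error; there is a transition at the first moment. The lower bounds also hold for general short memory linear increments with four moments, and for smooth, compactly supported functions of the regressor. The upper bounds also hold for weakly dependent exogenous errors with all moments.

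Key words: Additive models, deterministic trend, local time, minimax risk, oracle property, unit root process

JEL Classification Numbers: C13; C14; C22.

## 1 Introduction

This paper concerns the extent to which a smooth function of time can be told apart from a function of a stochastic trend. Along one sample path the second is itself a function of time, and Phillips [18] shows how closely deterministic functions can mimic it. The difficulty arises in practice. Lin and Reuvers [14], for instance, ask whether the environmental Kuznets curve reflects nonlinearity in income or omitted time effects.

Nonparametric regression on an integrated variable alone is treated by Karlsen et al. [12] and Duffy [6], among others. For additive models with independent observations, Stone [25] shows that each component can be estimated at the univariate rate of [24]. Horowitz et al. [10] prove the oracle property that, asymptotically, nothing is lost by not knowing the other components.

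The nearest work is Dong and Linton [4], who introduce the model

$$y_t=\beta(t/n)+g(z_t)+m(x_t)+e_t,\qquad t=1,\dots,n,\tag{1.1}$$

with $z_t$ stationary and $x_t$ integrated. They take $m$ integrable, possibly with an added linear term. An integrable $m$ matters at only about $\sqrt n$ dates, so it becomes orthogonal to the trend. For a fixed function of this kind, their Proposition 3.1 gives the usual bound in probability on the error in $\beta$. Dong et al. [5] obtain central limit theorems for weighted sieve estimators in related models. We are not aware of a minimax analysis of the trend in (1.1).

We ask what it costs not to know $m$ when $m$ may matter at every date. Put $\delta_n=n^{-s/(2s+1)}$, where $s$ is the smoothness of $\beta$. With exogenous errors the answer has three parts.

1. If the increments of $x_t$ form a known Gaussian moving average of finite order, the rate $\delta_n$ is attainable in probability for every $s>0$. Neither integrability nor continuity of $m$ is needed, only bounded local oscillation.
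2. With Gaussian errors, and for every integrated regressor considered in [4] that starts at zero, the oracle property fails. In the worst case, any estimator errs by more than $\lambda\delta_n$ with probability at least $c/\lambda$, for $1\le\lambda\le c\log n$.
3. Where both results apply they match. The minimax $p$th moment of the error is of order $\delta_n^p$ times $1$, $\log\log n$ or $(\log n)^{p-1}$, according as $p<1$, $p=1$ or $p>1$.

Here is an informal explanation, which the proofs do not use. To compare the trend at two dates one needs the difference of $m$ between two distant levels, and this must be assembled from local differences. The precision available at level $x$ is proportional to the local time $L(x)$. Variances therefore add like resistances in series, to give $\delta_n^2\int dx/L(x)$. Over levels that the path has crossed for good, $L$ behaves like the squared modulus of a planar Brownian motion [13, 20]. The integral is then the clock of its winding angle, and the Cauchy tail is the one in Spitzer's theorem [23].

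Several ingredients are borrowed. Jochmans and Weidner [11] relate the precision of fixed effects to the connectivity of a given network. We use Knight's branching description of random walk [13] and a splitting device in the manner of Nummelin [17]. Our moment bounds for rarely visited levels are relatives of those for once-visited sites in Major [16] and Feng and Hao [7]. The lower bound shifts a smooth prior, as in the van Trees method [8].

Section 2 gives the assumptions and the estimator, Section 3 the results, and Section 4 concludes. Appendix A states the lemmas, Appendix B proves the main results and Appendix C proves the lemmas.

We write $\|\cdot\|$ for the Euclidean or $L^2[0,1]$ norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_{p|\mathcal G}$ for its conditional version. The positive constants $c$ and $C$ vary from line to line and do not depend on $n,\lambda,\beta$ or $m$. The sample size is always taken large enough.

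## 2 Assumptions and estimation procedure

### 2.1 Assumptions

**Assumption A** $x_0=0$ and $x_t-x_{t-1}=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, where $\sum_jj|\psi_j|<\infty$ and $\psi:=\sum_j\psi_j\ne0$. The $\epsilon_j$ are i.i.d. with mean zero, variance one and a finite fourth moment.

**Assumption A\*** Assumption A holds, the $\epsilon_j$ are normal, $\psi_j=0$ for $j>q$, and $\psi_0,\dots,\psi_q$ are known.

Assumption A is that of [4], with a zero initial value and without their condition on the density. It is all that the lower bound needs. The upper bound uses A\*, in which $q=0$ gives the Gaussian random walk.

**Assumption B** The sequence $\eta_t=g(z_t)-\mathbb Eg(z_1)+e_t$ is independent of $\{x_t\}$. For every $p\ge2$ there is $C_p$ such that, for all real $a_t$,

$$\Big\|\sum_ta_t\eta_t\Big\|_p\le C_p\Big(\sum_ta_t^2\Big)^{1/2}.\tag{2.1}$$

Inequality (2.1) holds if $e_t$ is a martingale difference sequence with bounded moments of each order, $g$ is bounded, and $z_t$ is stationary and geometrically $\alpha$-mixing; see [3]. Heteroscedasticity is allowed.

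**Assumption C** Fix $s,A>0$ and put $r=\lceil s\rceil$.

C.1 $\beta$ belongs to the class $\mathcal B$ of functions on $[0,1]$ whose derivatives of orders $0,\dots,r-1$ are bounded by $A$, and for which $|\beta^{(r-1)}(u)-\beta^{(r-1)}(u')|\le A|u-u'|^{s-r+1}$.

C.2 $m$ belongs to the class $\mathcal M$ of measurable functions with $|m(x)-m(x')|\le A$ whenever $|x-x'|\le1$.

For suitable $A$, the class $\mathcal M$ contains any sum of a Lipschitz function and a bounded measurable function. Since $\beta$ is identified only up to a constant, we measure errors by $\|f\|_\circ=\min_{c\in\mathbb R}\|f-c\|$. This amounts to the normalization $\int\beta=0$ of [4].

### 2.2 Estimation procedure

Let Assumption A\* hold. The estimator uses auxiliary randomization. Let $\Delta$ be the least multiple of four above $1/\delta_n$, and put $\ell=\Delta^2$ and $k=n/\ell$. Then $k^{-s}\asymp\ell^{-1/2}\asymp\delta_n$.

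#### 2.2.1 Reduction to a lattice

Represent $\epsilon_t=B(t)-B(t-1)$ with a two-sided Brownian motion $B$. Then $x_t=x_*+\sum_j\psi_jB(t-j)$, where $x_*=-\sum_j\psi_jB(-j)$. Draw $B$ from its conditional law given $x_1,\dots,x_n$, and independently draw $H$ uniformly from $[2,4]$. Set $\sigma_0=0$ and

$$\sigma_{v+1}=\inf\{t>\sigma_v:|B(t)-B(\sigma_v)|=H\},\qquad X_v=B(\sigma_v)/H,\qquad \bar N=\max\{v:\sigma_v\le n\}.$$

Put $t_v=\lfloor\sigma_v\rfloor+q+2$ and $\xi_{v,j}=B(t_v-j)-B(\sigma_v)$ for $-1\le j\le q$. Given $H$ and the path up to $\sigma_v$, the law of the vector $\xi_v$ restricted to $\{\sigma_{v+1}>t_v+1\}$ has a density $f_v$. It is a product of transition densities, over times in $[1,2]$, of Brownian motion killed outside $(-H,H)$. Hence $f_v\ge c_0>0$ on $[-1,1]^{q+2}$.

If $\sigma_{v+1}>t_v+1$ and $\xi_v$ lies in this cube, *mark* step $v$ with probability $c_0/f_v(\xi_v)$. Put $p_0=2^{q+2}c_0$. Only the observations $y_{t_v}$ at marked steps are used.

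#### 2.2.2 Local fits

Set $\tau_0=0$ and $\tau_{i+1}=\min\{v>\tau_i:|X_v-X_{\tau_i}|=\Delta\}$, and define

$$S_i=X_{\tau_i}/\Delta,\qquad L_i=(\tau_{i+1}-\tau_i)/\ell,\qquad \bar t_i=\sigma_{\tau_i},\qquad K=\max\{i:\tau_i\le\bar N\}.$$

*Piece* $i$ is the path of $X$ on $[\tau_i,\tau_{i+1}]$. Its *loop* is the part up to the last visit to $X_{\tau_i}$. Define the windows $W_j=\mathbb Z\cap[(j+\frac14)\Delta,(j+\frac34)\Delta]$, so that $W_{j-1}$ and $W_j$ are mirror images about $j\Delta$. For $0\le h<r$ let $I_{i,h}=\tau_i+[2h\ell,(2h+1)\ell)$.

Call piece $i$ *good* if its loop covers all the $I_{i,h}$ and, during each of them, visits every site of $W_{S_i-1}\cup W_{S_i}$ at least $c_1\Delta$ times. The constant $c_1$ is fixed in Lemma A.3. Let $\Omega$ be the event that

- (i) $2(v'-v)-\Delta\le\sigma_{v'}-\sigma_v\le32(v'-v)+\Delta$ for all $0\le v<v'\le n$;
- (ii) $K\le2k$, and some piece $i<K$ is good;
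- (iii) in every good piece $i<K$, each of the sets of visits just described contains at least $p_0c_1\Delta/2$ marked steps.

Off $\Omega$ put $\widehat\beta=0$. On $\Omega$, take a good $i<K$. Let $\nu^+_{i,h}$ be the probability measure that gives equal mass to each site of $W_{S_i}$ and shares it equally among the dates $t_v$ of the marked visits to that site during $I_{i,h}$. Define $\nu^-_{i,h}$ in the same way from $W_{S_i-1}$. Let $\widehat P_i^\pm$ be the polynomial of degree below $r$ satisfying

$$\int\widehat P_i^\pm(t)\,\nu^\pm_{i,h}(dt)=\int y_t\,\nu^\pm_{i,h}(dt),\qquad 0\le h<r.$$

It estimates the trend plus a constant that depends only on the window.

#### 2.2.3 Linking the fits

Let $V$ be the set of levels $S_i$ of good pieces $i<K$. We build a tree on $V\cup(V-1)$ whose edges carry increments.

For $j\in V$, draw a *level edge* from $j-1$ to $j$. Its increment $\widehat D_j$ is the average of $\widehat P_i^+(\bar t_i)-\widehat P_i^-(\bar t_i)$ over the good $i<K$ with $S_i=j$.

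Next go through the pairs $i<i'$ of consecutive good pieces in order. If $S_i$ and $S_{i'}$ are not yet connected, draw a *time edge* from $S_i$ to $S_{i'}$ with increment $\widehat P^+_{i'}(\bar t_{i'})-\widehat P^+_i(\bar t_{i'})$.

Let $j_0$ be the level of the first good piece, and let $\widehat M_j$ be the signed sum of the increments along the tree from $j_0$ to $j$. For $t\in[0,n]$, let $i^*$ be the last good piece $i<K$ with $\bar t_i\le t$, or the first good piece if there is none. The estimator is

$$\widehat\beta(t/n)=\widehat P^+_{i^*}(t)-\widehat M_{S_{i^*}}.\tag{2.2}$$

## 3 Asymptotic theory

### 3.1 Upper bound

**Theorem 3.1.** *Let Assumptions A\* and B hold, and let $s>0$. For every $a>0$ there is $C$ such that the estimator (2.2) satisfies, for all $\lambda\ge1$,*

$$\sup_{\beta\in\mathcal B,\,m\in\mathcal M}P\big(\|\widehat\beta-\beta\|_\circ>\lambda\delta_n\big)\le\frac C\lambda\Big(1+\frac\lambda{\log n}\Big)^{-a}.$$

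The proof is in Appendix B. The estimator adds about $\sqrt k$ increments, each with an approximation error of order $\delta_n$, so a worst case bound on these errors would be too large. They cancel instead. Reflecting a loop reverses the sign of its approximation error, and changes neither the law of $X$ nor the averaging weights.

### 3.2 Lower bound

Fix any integer $s_3\ge1$. Let $\mathcal M_0\subset\mathcal M$ consist of the infinitely differentiable, compactly supported functions whose derivatives of orders $0,\dots,s_3$ are bounded by $A$. When $s>1/2$ we also require these derivatives to have $L^2(\mathbb R)$ norm at most $A$.

**Theorem 3.2.** *Let Assumption A hold, let $s>0$, and let $g$ be fixed. Let the $e_t$ be i.i.d. $N(0,\sigma_e^2)$, with $\sigma_e>0$, and independent of the regressors. There are $c>0$ and priors $\pi_n$ on $\mathcal B\times\mathcal M_0$ such that every estimator $\widetilde\beta$, randomized or not, satisfies*

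$$\int P\big(\|\widetilde\beta-\beta\|_\circ>\lambda\delta_n\big)\,d\pi_n(\beta,m)\ge\frac c\lambda\qquad\text{for all }1\le\lambda\le c\log n.$$

Thus the heavy tail is not caused by roughness or growth of $m$. For $s>1/2$ it is present in any Sobolev ball of the kind suggested by Assumption C.1 of [4]. This is consistent with Proposition 3.1 of that paper, which is a statement in probability for one fixed $m$.

### 3.3 Minimax risks

**Corollary 3.1.** *Let the assumptions of both theorems hold. For every $p>0$,*

$$\inf_{\widetilde\beta}\sup_{\mathcal B\times\mathcal M}\mathbb E\|\widetilde\beta-\beta\|_\circ^p\asymp n^{-ps/(2s+1)}\times\begin{cases}1,&p<1,\\ \log\log n,&p=1,\\ (\log n)^{p-1},&p>1.\end{cases}$$

*For $C/\log n\le\alpha\le c$, the smallest nonrandom radius of a confidence ball with coverage $1-\alpha$ over $\mathcal B\times\mathcal M$ has order $\delta_n/\alpha$. Both statements remain true with $\mathcal M_0$ in place of $\mathcal M$.*

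The radius is the minimax quantile in the sense of Ma et al. [15]. If $m$ were known, the $p$th moment would have order $\delta_n^p$ for every $p$, and the radius would have order $\delta_n$ throughout this range of $\alpha$.

## 4 Conclusion and extension

Under the conditions of Corollary 3.1, an almost unrestricted function of a unit root regressor leaves the typical accuracy of trend estimation at Stone's rate. The loss comes from samples in which the regressor passes between two regions through levels that it seldom visits. These samples are frequent enough to dominate the mean squared error.

The upper bound requires Assumption A\*, strict exogeneity and a known $s$. The assumptions of [4] on the regressors and errors are wider. We have not proved the upper bound under Assumption A alone, where the exact reflection symmetry is unavailable. The estimator was designed for the proof, and we make no claim about its constants or its finite sample performance.

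## A Lemmas

Let $S$ be a simple random walk from zero, with hitting times $T_b$. Let $\gamma_{j,i}$ be the number of down steps from $j$ between the $(i-1)$th and the $i$th up step from $j$. These variables are independent, with $P(\gamma_{j,i}=h)=2^{-h-1}$. For $b\ge1$ define

$$U^{(b)}_1=1,\qquad U^{(b)}_{d+1}=1+\sum_{i\le U^{(b)}_d}\gamma_{b-d,i}.$$

The law of this chain does not depend on $b$, and we often drop the superscript. For $1\le d\le b$, the walk makes $U_d$ up steps from $b-d$ before $T_b$, and it visits that level $U_d+U_{d+1}-1$ times [13]. The time $T_b$ is a nondecreasing function of the $\gamma_{j,i}$ with $j<b$. We shall use Harris's inequality [9]: nondecreasing functions of independent variables are nonnegatively correlated.

For integers $w\ge1$ put

$$Z_w=\sum_{w\le d<2w}\frac1{U_d},\qquad Y_w=\sum_{w\le d<2w}\frac1{U_d+\sqrt w}.$$

**Lemma A.1.** *(1) $\mathbb EU_d=d$. For $p\ge1$, $\|\sum_{d\le b}U_d^{-1}\|_p\le C_p\log^2(b+1)$ and $\|\sum_{d\le b}U_d^{-2}\|_p\le C_p\log(b+1)$.*

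*(2) $P(Z_w>\lambda^2)\le C/\lambda$ for all $w$ and all $\lambda>0$.*

*(3) There are $c,\lambda_0>0$ such that $P(Y_w>c\lambda^2)\ge c/\lambda$ whenever $\lambda_0\le\lambda\le\frac12\log w$.*

For a horizon $\kappa$, let $N_j=\#\{0\le i\le\kappa:S_i=j\}$ and

$$F_j=\min\big(1,\ k^{-1}\#\{i\le\kappa:j\text{ lies between }0\text{ and }S_i\}\big),\qquad\Xi_\kappa=\Big(\sum_j\frac{F_j}{N_j}\Big)^{1/2}+\sum_j\frac1{N_j^2}.$$

The sums are over visited levels, and "between" includes the endpoints. Write $\Psi_a(\lambda)=\lambda^{-1}(1+\lambda/\log k)^{-a}$.

**Lemma A.2.** *Let $\zeta$ be independent of $S$, with $P(\zeta\ge\kappa)=(1-1/k)^\kappa$. Then $P(\Xi_\zeta>\lambda)\le C_a\Psi_a(\lambda)$ for all $a,\lambda>0$.*

The last two lemmas concern Section 2.2, under Assumptions A\*, B and C. Let $\mathcal C$ be the $\sigma$-field generated by $H$, $x_*$, the times $\sigma_v$ and the marks.

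**Lemma A.3.** *(1) $X$ is a simple random walk independent of $\mathcal C$, and the marks are i.i.d. with probability $p_0$. There is a $\mathcal C$-measurable function $\mu$ such that, at marked steps $v<\bar N$,*

$$y_{t_v}=\beta(t_v/n)+\mu(X_v)+e^*_v.$$

*Given $\mathcal C$ and $X$, the $e_v^*$ satisfy (2.1) with constants that are uniform over $\mathcal M$.*

*(2) $S$ is a simple random walk. The pairs $(L_i,1\{i\text{ is good}\})$ are i.i.d. and independent of $S$. The $L_i$ have mean one and exponential tails uniformly in $n$. For small enough $c_1$, the probability of being good is bounded away from zero.*

*(3) $P(\Omega^c)=O(n^{-a})$ for every $a$, and $P(\Omega,\,K=\kappa\mid X)\le CL_\kappa/k$.*

Let $M_j$ be the average of $\mu$ over $W_j$, and let $n_j$ be the number of good $i<K$ with $S_i=j$. Let $\mathcal G$ be generated by $\mathcal C$ and by the path $X$ modulo reflections of the loops of good pieces about their starting levels. The event $\Omega$, the tree, and $S,L_i,K,n_j$ are $\mathcal G$-measurable.

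**Lemma A.4.** *On $\Omega$ the polynomials $\widehat P_i^\pm$ are well defined, and the following hold for $p\ge2$.*

*(1) $\|\widehat P_i^+(t)-\beta(t/n)-M_{S_i}\|_{p|\mathcal G}\le C\delta_n(1+|t-\bar t_i|/\ell)^r$ for good $i<K$ and $t\in[0,n]$.*

*(2) $\|\sum_{j\in J}(\widehat D_j-M_j+M_{j-1})\|_{p|\mathcal G}\le C\delta_n(\sum_{j\in J}1/n_j)^{1/2}$ for every $\mathcal G$-measurable $J\subset V$.*

## B Proof of the main results

**Proof of Theorem 3.1.** Fix $p>\max(2,a+1)$.

*Step 1: a bound given the design.* For a horizon $\kappa$, let $n_j$ count the good $i<\kappa$ with $S_i=j$. Cut $\{0,\dots,\kappa\}$ into *stretches*, starting a new one at zero and at each good $i<\kappa$. Let $G_i$ be the sum of $1+L_{i'}$ over the stretch containing $i$. Define

$$R_i=\sum_{j\text{ between }0\text{ and }S_i}\frac{1\{n_j>0\}}{n_j},\qquad\Gamma=\sum_{i\le\kappa}G_i^r1\{n_{S_i}=0\},$$

$$\Phi_\kappa^2=\frac1k\sum_{i\le\kappa}G_i\big(G_i^r+G_0+R_i^{1/2}+\Gamma\big)^2.$$

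These are functions of $X$ alone. We claim that, on $\Omega$,

$$\big\|\,\|\widehat\beta-\beta\|_\circ\big\|_{p|\mathcal G}\le C\delta_n\Phi_K.\tag{B.1}$$

Take $\kappa=K$ and put $\mathcal E(j)=\sum_{j'\in V,\,j'\le j}(\widehat D_{j'}-M_{j'}+M_{j'-1})$. Lemma A.4(2) gives

$$\|\mathcal E(S_i)-\mathcal E(0)\|_{p|\mathcal G}\le C\delta_nR_i^{1/2},\qquad\|\mathcal E(j)-\mathcal E(j')\|_{p|\mathcal G}\le C\delta_n|j-j'|^{1/2}.\tag{B.2}$$

The function $j\mapsto\widehat M_j-M_j-\mathcal E(j)$ does not change along a level edge. Consider the time edge of consecutive good pieces $i<i'$. Here $\bar t_{i'}-\bar t_i\le C\ell G_i$ and $|S_{i'}-S_i|\le G_i$. By Lemma A.4(1) and (B.2), the change along this edge has norm at most $C\delta_nG_i^r$.

The edge is drawn only if some level strictly between $S_i$ and $S_{i'}$ lies outside $V$. The walk visits that level between $i$ and $i'$, so the stretch of $i$ contributes at least $G_i^r$ to $\Gamma$. Hence, at every vertex $j$,

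$$\|\widehat M_j-M_j+M_{j_0}-\mathcal E(j)+\mathcal E(j_0)\|_{p|\mathcal G}\le C\delta_n\Gamma.\tag{B.3}$$

Now let $t\in[\bar t_i,\bar t_{i+1})\cap[0,n]$. This interval has length at most $C\ell G_i$. Moreover $|t-\bar t_{i^*}|\le C\ell G_i$, $|S_{i^*}-S_i|\le G_i$ and $|j_0|\le G_0$. Lemma A.4(1), (B.2) and (B.3) give

$$\|\widehat\beta(t/n)-\beta(t/n)-M_{j_0}\|_{p|\mathcal G}\le C\delta_n\big(G_i^r+G_0+R_i^{1/2}+\Gamma\big).$$

Minkowski's integral inequality now yields (B.1).

*Step 2: averaging over the pieces.* Fix $\kappa\le2k$ and condition on $S$. Two indices share a stretch only if no index strictly between them is good. By Lemma A.3(2), all moments of $G_i$ are therefore bounded.

The count $n_j$ dominates a binomial variable with $N_j-1$ trials and success probability bounded below. So $P(n_j=0\mid S)\le Ce^{-cN_j}$, and every conditional $L^{p'}$ norm of $1\{n_j>0\}/n_j$ is at most $C_{p'}/N_j$. The inequalities of Minkowski and Hölder give

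$$\|\Gamma\|_{p'|S}\le C\sum_jN_je^{-cN_j}\le C\sum_jN_j^{-2},\qquad\frac1k\sum_{i\le\kappa}\|R_i\|_{p'|S}\le C\sum_j\frac{F_j}{N_j}.$$

Consequently $\mathbb E(L_\kappa\Phi_\kappa^p\mid S)\le C(1+\Xi_\kappa)^p$, while $\mathbb E(L_\kappa\mid S)=1$.

*Step 3: averaging over the horizon.* By (B.1), Lemma A.3(3) and Step 2,

$$\begin{aligned}P(\Omega,\ \|\widehat\beta-\beta\|_\circ>\lambda\delta_n)&\le\frac Ck\sum_{\kappa\le2k}\mathbb E\big[L_\kappa\min(1,\Phi_\kappa^p/\lambda^p)\big]\\&\le C\,\mathbb E\min\big(1,(1+\Xi_\zeta)^p/\lambda^p\big).\end{aligned}$$

Since $\Psi_a(u\lambda)\le u^{-1-a}\Psi_a(\lambda)$ for $u\le1$, Lemma A.2 bounds this by $C\int_0^1u^{p-1}\Psi_a(u\lambda)\,du\le C\Psi_a(\lambda)$. Off $\Omega$ the error is at most $A$, so $\Omega^c$ matters only for $\lambda\le A/\delta_n$. In that range its probability is $O(\Psi_a(\lambda))$. Finally, $\log k\asymp\log n$. □

**Proof of Theorem 3.2.** Rescale $x_t$ so that $\psi=1$. This is harmless, because the functions $m$ constructed below have norms tending to zero. Put $w=\lfloor n^{s_0}\rfloor$ and $\Lambda=\sqrt n/(2w)$. Choose $s_0>0$ so small that $w^6\le k^{\min(s,1)}$ and, if $s>1/2$, $w\delta_nn^{1/4}\to0$.

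*Step 1: the prior.* Let $\{\phi_{jl}\}$ be an orthonormal basis of $C^{r+1}$ wavelets on $[0,1]$ [2], with the scaling functions included in the coarsest level. Let $Q_j$ be the projection on level $j$, and let $\Pi_j=\sum_{j'\le j}Q_{j'}$. We use the Jackson and Bernstein inequalities [1, Chapter 3]:

$$\|f-\Pi_jf\|^2\le C\sup_{0<u\le2^{-j}}\int_0^{1-u}|f(u'+u)-f(u')|^2du',\qquad\|(Q_jf)'\|\le C2^j\|Q_jf\|.$$

Let $\chi$ be a smooth nondecreasing function, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $\chi_d(x)=\chi(x/\Lambda-4w+d)$. Choose $J$ with $2^J\asymp k$, and set

$$\beta=\sum_{j\le J}\sum_l\varsigma_j\vartheta_{jl}\phi_{jl},\qquad\varsigma_j=c_22^{-j(s+1/2)-s(J-j)/2},$$

$$m(x)=\delta_n\,\chi(4-x/\sqrt n)\sum_{w\le d<2w}\vartheta_d\chi_d(x).$$

All the $\vartheta$'s are independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$.

Level $j$ of $\beta$ has Hölder norm at most $Cc_22^{-s(J-j)/2}$, so $\beta\in\mathcal B$ for small $c_2$. The function $m$ is supported in $[0,4\sqrt n]$, and it and each of its derivatives are $O(w\delta_n)$. Hence $m\in\mathcal M_0$.

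*Step 2: a path with a bottleneck.* Sakhanenko's theorem [22] provides a Brownian motion $B$ with $\mathbb E\max_{t\le n}|\epsilon_1+\dots+\epsilon_t-B(t)|^4\le Cn$. The Beveridge–Nelson remainder is stationary with a finite fourth moment [19]. So, outside an event of probability $Cn/\Lambda^4=O(1/w)$,

$$\max_{t\le n}|x_t-B(t)|\le\Lambda.\tag{B.4}$$

Split $\{1,\dots,n\}$ into at most $4w^2$ consecutive blocks $I$ of length $\lceil\Lambda^2\rceil$, the last possibly shorter. Put $h_1=\lfloor\Lambda^2/w^3\rfloor$. The sum $\sum_{t\in I}(x_{t+h}-x_t)^2$ is a nonnegative quadratic form in the $\epsilon_j$, with trace at most $C\Lambda^2h$ and operator norm at most $Ch^2$. Its variance is therefore at most $C\Lambda^2h^3$. By Chebyshev's inequality, outside an event of probability $Cw^2h_1/\Lambda^2=O(1/w)$,

$$\sum_{t\in I}(x_{t+h}-x_t)^2\le C\Lambda^2h\quad\text{for all }I\text{ and all powers of two }h\le h_1.\tag{B.5}$$

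In this proof, $\tau_i$ denotes the successive times at which $B$ has moved by $\Lambda$, and $S_i=B(\tau_i)/\Lambda$. The durations $\tau_{i+1}-\tau_i$ are i.i.d. with mean $\Lambda^2$ and are independent of the simple random walk $S$. Take $U_d=U_d^{(4w)}$. For $\lambda_0\le\lambda\le\frac12\log w$, let $E_\lambda$ be the event that

- (a) $w^2\le T_w\le2w^2$;
- (b) $T_{4w}-T_w\le w^2$ and $Y_w>c\lambda^2$;
- (c) $S$ stays within $w/2$ of $4w$ for $5w^2$ steps after $T_{4w}$;
- (d) $U_{d+1}\le2U_d+\sqrt w$ and $U_d\le2U_{d+1}+\sqrt w$ for all $d<3w$.

The events (a), (b) and (c) are independent. By Donsker's theorem, (a), (c) and the first half of (b) have probabilities bounded below. Both halves of (b) are decreasing in the variables $\gamma$ of the walk started at $T_w$. Harris's inequality and Lemma A.1(3) thus give (b) a probability of at least $c/\lambda$. By Chernoff's bound, (d) fails with probability at most $Cwe^{-c\sqrt w}$. Hence $P(E_\lambda)\ge c/\lambda$.

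*Step 3: a perturbation that is nearly smooth in time.* Define

$$m^*=\sum_{w\le d<2w}a_d\chi_d,\qquad a_d=Y_w^{-1/2}(U_d+\sqrt w)^{-1}.$$

Then $\sum_da_d=Y_w^{1/2}$ and $\sum_da_d^2(U_d+\sqrt w)=1$. Let $l_i=\Lambda\sup\{|(m^*)'(x)|:|x-\Lambda S_i|\le2\Lambda\}$. On $E_\lambda$, conditions (c) and (d) show that in the first $5w^2$ steps the levels within three of $4w-d$ receive at most $C(U_d+\sqrt w)$ visits. Thus $\sum_{i<5w^2}l_i^2\le C$.

Given any such $S$, the law of large numbers and Markov's inequality show that, with probability at least $1/2$,

$$\tau_{w^2}\ge\frac n5,\qquad\tau_{3w^2}\le\frac{4n}5,\qquad\tau_{5w^2}\ge n,\qquad\sum_{i<5w^2}\Big(1+\frac{\tau_{i+1}-\tau_i}{\Lambda^2}\Big)l_i^2\le C.\tag{B.6}$$

From now on we work on the intersection of $E_\lambda$ with (B.4)–(B.6). Its probability is at least $c/\lambda$.

Put $f_t=m^*(x_t)$, $f(u)=f_{\lceil nu\rceil}$ and $\Sigma_h=\sum_{t\le n-h}(f_{t+h}-f_t)^2$. We have $x_t\le3\sqrt n$ for all $t\le n$. Also $f=0$ on $(0,1/6]$ and $f=Y_w^{1/2}$ on $[5/6,1]$, so that $\|f\|_\circ\ge c\lambda$.

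Let $l_I$ be the largest $l_i$, $i<5w^2$, for which $[\tau_i,\tau_{i+1}]$ meets $[\min I,\max I+h_1]$. By (B.4), $|f_{t+h}-f_t|\le l_I|x_{t+h}-x_t|/\Lambda$ for $t\in I$, $h\le h_1$ and $t+h\le n$. By (B.6), $\sum_Il_I^2\le C$. So (B.5) gives $\Sigma_h\le Ch$ for powers of two $h\le h_1$.

Since $\Sigma_h^{1/2}$ is subadditive, it follows that $\Sigma_h\le Ch(1+h/h_1)$ for all $h$. Now $n/h_1\le Cw^5\le Ck$ and $\|f\|^2\le Y_w\le\sqrt w$. With $\bar f=\Pi_Jf$, the Jackson and Bernstein inequalities give

$$\|Q_jf\|^2\le C2^{-j}(1+2^{-j}w^5),\qquad\|f-\bar f\|^2\le C/k,\qquad\|\bar f'\|\le C(\sqrt k+Jw^{5/2})\le C\sqrt k.$$

*Step 4: shifting the prior.* For a small constant $c_*$, define a shift $\mathbf a$ of the vector $\vartheta$ by $\mathbf a_d=c_*a_d$ and $\mathbf a_{jl}=-c_*\delta_n\langle f,\phi_{jl}\rangle/\varsigma_j$. It changes $\beta$ by $-c_*\delta_n\bar f$, and it changes the mean of $y_t$ by $\mathbf b_t=c_*\delta_n(f_t-\bar f(t/n))$. By Step 3,

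$$\|\mathbf a\|^2\le Cc_*^2\Big(1+2^{-sJ}\sum_{j\le J}2^{sj}(1+2^{-j}w^5)\Big)\le Cc_*^2,$$

$$\|\mathbf b\|^2\le2c_*^2\delta_n^2\big(n\|f-\bar f\|^2+n^{-1}\|\bar f'\|^2\big)\le Cc_*^2.$$

Condition on the regressors, on $B$, and on any randomization used by $\widetilde\beta$. The square root of the cosine-squared density has a square integrable derivative on $\mathbb R$. So the Hellinger affinity between the laws of $(\vartheta,y)$ and $(\vartheta+\mathbf a,y)$ is at least $(1-C\|\mathbf a\|^2)\exp\{-\|\mathbf b\|^2/(8\sigma_e^2)\}$. For small $c_*$, their total variation distance is at most $1/2$.

Put $\varrho=c_*\delta_n\|\bar f\|_\circ/2$, which is at least $c\lambda\delta_n$. The events $\{\|\widetilde\beta-\beta_\vartheta\|_\circ<\varrho\}$ and $\{\|\widetilde\beta-\beta_{\vartheta+\mathbf a}\|_\circ<\varrho\}$ are disjoint, and their conditional probabilities differ by at most $1/2$. The first therefore has conditional probability at most $3/4$.

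Hence the error is at least $c\lambda\delta_n$ with probability at least $c/\lambda$. The prior does not depend on $\lambda$, and rescaling $\lambda$ completes the proof. □

**Proof of Corollary 3.1.** Integrating the two tail bounds shows that the minimax risk divided by $\delta_n^p$ lies between

$$c\int_1^{c\log n}\lambda^{p-2}d\lambda\qquad\text{and}\qquad1+C\int_1^\infty\lambda^{p-2}(1+\lambda/\log n)^{-p}d\lambda.$$

Both have the stated order. For the radius, take $\lambda$ to be a large or a small multiple of $1/\alpha$. □

## C Proofs of the lemmas

**Proof of Lemma A.1.** The offspring generating function is $1/(2-u)$. By induction, $U_d$ has generating function $u/\{d-(d-1)u\}$, so it is geometric with mean $d$. Thus $P(U_d=i)\le1/d$ for all $i$, and $P(U_d=i)\ge1/(ed)$ for $1\le i\le d$.

Given $U_d=i$, the variable $U_{d+h}$ is distributed as $U_{h+1}$ plus the $h$th generations of $i-1$ independent branching processes. Each of these is extinct with probability $h/(h+1)$. The conditional law therefore has two properties:

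- (P1) it stochastically dominates the law of $U_{h+1}$;
- (P2) if $h\ge i$, it is at least $e^{-1}$ times the law of $U_{h+1}$.

For nonincreasing $f\ge0$ we have $\mathbb Ef(U_d)\le(2/d)\sum_{i\le d}f(i)$. For an interval $I$ and an integer $p$, ordering the indices and applying (P1) repeatedly gives Kac's bound

$$\mathbb E\Big(\sum_{d\in I}f(U_d)\Big)^p\le p!\,\Big(\sum_{d\in I}\mathbb Ef(U_d)\Big)\Big(\sum_{d\le|I|}\mathbb Ef(U_d)\Big)^{p-1}.\tag{C.1}$$

This proves (1).

For (2), we may assume $\lambda\ge2$. Put $\theta=\lfloor we^{-\lambda}\rfloor$. The terms of $Z_w$ with $U_d>\theta$ have total expectation at most $C\lambda$, so their sum exceeds $\lambda^2$ with probability at most $C/\lambda$. If $\theta=0$ there are no other terms.

Otherwise, the expected number of $d\in[w,3w)$ with $U_d\le\theta$ is at most $2\theta$. Given that there is such a $d<2w$, the Markov property at the first one and (P2) bound this expectation below by $e^{-2}\sum_{h=\theta}^w\theta/(h+1)\ge c\theta\lambda$. So such a $d$ exists with probability at most $C/\lambda$.

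For (3), put $\theta=we^{-\lambda}\ge\sqrt w$, $\theta'=we^{-\lambda/2}$ and $f(i)=1/(i+\theta)$. Let $Y=\sum_{w\le d<2w}f(U_d)\le Y_w$. Since $\mathbb Ef(U_d)\le(2/d)\log(1+d/\theta)$, (C.1) gives $\mathbb EY\le C\lambda$ and $\mathbb EY^4\le C\lambda^7$. For $\lambda\ge\lambda_0$ we have $\sum_{i\le\theta'}f(i)\ge c\lambda$, so (P2) gives

$$\mathbb EY^2\ge\sum_{w\le d<3w/2}\mathbb E[f(U_d);U_d\le\theta']\sum_{\theta'\le h<w/2}e^{-1}\mathbb Ef(U_{h+1})\ge c\lambda\cdot c\lambda^2.$$

For any $c'>0$,

$$\mathbb EY^2\le c'\lambda^2\,\mathbb EY+\{\mathbb EY^4\,P(Y>c'\lambda^2)\}^{1/2}.$$

Taking $c'$ small yields $P(Y>c'\lambda^2)\ge c/\lambda$. □

**Proof of Lemma A.2.** Level zero contributes at most one to each sum, so by symmetry we consider only $j\ge1$. Put $\omega=1-1/k$ and $\rho=\mathbb E\omega^{T_1}=(1-\sqrt{1-\omega^2})/\omega$. Then $1-\rho\asymp k^{-1/2}$ and $P(T_j\le\zeta)=\rho^j$. The count $N_0$ is geometric with success probability $1-\omega\rho\asymp k^{-1/2}$.

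*Moments.* Let $f(i)=i^{-1}$ or $i^{-2}$. For $1\le j'<j$ and $T_j\le\zeta$ we have $N_{j'}\ge U^{(j)}_{j-j'}$. Single out the highest level in the $p$th power, use the lack of memory of $\zeta$, and apply the Cauchy–Schwarz inequality. This gives

$$\begin{aligned}\mathbb E\Big(\sum_{j\ge1}f(N_j)\Big)^p&\le p\,\mathbb Ef(N_0)\sum_j\mathbb E\Big[\omega^{T_j}\Big(1+\sum_{d\le j}f(U_d^{(j)})\Big)^{p-1}\Big]\\&\le p\,\mathbb Ef(N_0)\sum_j\rho^{j/2}\Big\|1+\sum_{d\le j}f(U_d)\Big\|_{2p}^{p-1}.\end{aligned}$$

Here $\mathbb EN_0^{-1}\le Ck^{-1/2}\log k$ and $\mathbb EN_0^{-2}\le Ck^{-1/2}$. By Lemma A.1(1), for every integer $p\ge1$,

$$\mathbb E\Big(\sum_jN_j^{-1}\Big)^p\le C(\log k)^{2p-1},\qquad\mathbb E\Big(\sum_jN_j^{-2}\Big)^p\le C(\log k)^{p-1}.$$

Hence $\mathbb E\Xi_\zeta^{2p}\le C(\log k)^{2p-1}$, which proves the lemma for $\lambda\ge\log k$. The case $p=1$ also gives $P(\sum_jN_j^{-2}>\lambda)\le C/\lambda$.

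It remains to show that $P(\sum_{j\ge1}F_j/N_j>3\lambda^2)\le C/\lambda$ for $\lambda\ge1$. Let $S^*=\max_{i\le\zeta}S_i$, and let $w_0$ be the power of two in $[\sqrt k,2\sqrt k)$. The level $S^*$ contributes at most one.

*Levels $j\le S^*-2w_0$.* Such a level lies in some band $[lw_0,(l+1)w_0)$, and the walk has reached $b_l=(l+2)w_0-1$. These levels contribute at most $\sum_l1\{T_{lw_0}\le\zeta\}Z^{(l)}$, where $Z^{(l)}$ is $Z_{w_0}$ computed from $U^{(b_l)}$. The variable $Z^{(l)}$ is independent of $T_{lw_0}$. By Lemma A.1(2), the contribution exceeds $\lambda^2$ with probability at most

$$\sum_{l\ge0}\rho^{lw_0}P\Big(Z_{w_0}>\frac{\lambda^2}{2(l+1)^2}\Big)\le\frac C\lambda.$$

*Levels with $w\le S^*-j<2w$, for $w=1,2,4,\dots,w_0$.* On $\{S^*=b\}$ their contribution is at most $(V'+V'')Z_w/k$. Here $Z_w$ and $V'=2\sum_{d\le2w}U_d$ are computed from $U^{(b)}$, and $V''$ is the time spent in $(b-2w,b]$ during $[T_b,\zeta]$.

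Given $T_b\le\zeta$, the event $S^*=b$ has probability $1-\rho$. That event and $V''$ are independent of $U^{(b)}$. The walk started at $b$ and killed at $b+1$ visits each level $b-d$ twice on average. From there it fails to reach $b+1$ by time $\zeta$ with probability $1-\rho^{d+1}$. Hence

$$\mathbb E(V''\mid S^*=b)\le\sum_{0\le d<2w}\frac{2(1-\rho^{d+1})}{1-\rho}\le Cw^2.$$

Let $\bar V$ be $V'$ plus an independent variable with this conditional law. Then $\mathbb E\bar V\le Cw^2$. Moreover $\bar V$ is nondecreasing, and $Z_w$ is nonincreasing, in the underlying independent variables. Harris's inequality and Lemma A.1(2) give, for $u>0$,

$$P(\bar VZ_w>ku^2)\le\sum_{h\in\mathbb Z}P(\bar V>2^{h-1})P(Z_w>2^{-h}ku^2)\le\frac{C\,\mathbb E\bar V^{1/2}}{\sqrt k\,u}\le\frac{Cw}{\sqrt k\,u}.$$

Now bound $\omega^{T_b}$ by $\omega^{T_{(b-2w)^+}}$, which is independent of $(V',Z_w)$, and note that $\sum_b\rho^{(b-2w)^+}(1-\rho)\le C$. It follows that the contribution of scale $w$ exceeds $u^2$ with probability at most $Cw/(\sqrt k\,u)$. Take $u^2=\lambda^2w/(2w_0)$ and sum over $w$. The total exceeds $\lambda^2$ with probability at most $C\lambda^{-1}\sum_w(w/w_0)^{1/2}\le C/\lambda$. □

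**Proof of Lemma A.3.** (1) Condition on $H$ and the history up to $\sigma_v$. Step $v$ is marked with probability $p_0$. The marking rule is invariant under reflection of the step, so the direction is a fair sign independent of the duration and the mark.

Given a mark, $\xi_v$ is uniform on the cube, and the path after $t_v+1$ depends on $\xi_v$ only through $\xi_{v,-1}$. So $(\xi_{v,0},\dots,\xi_{v,q})$ remains uniform given the duration and the direction. These conditional laws depend on the history only through $(H,\sigma_v)$. It follows that $X$ is a simple random walk independent of $\mathcal C$. It also follows that, given $\mathcal C$ and $X$, the vectors $(\xi_{v,0},\dots,\xi_{v,q})$ at marked steps are i.i.d. uniform.

At such steps $x_{t_v}=x_*+\psi HX_v+\sum_{j=0}^q\psi_j\xi_{v,j}$. Let $\mu(i)$ be $\mathbb Eg(z_1)$ plus the average of $m(x_*+\psi Hi+\sum_j\psi_j\xi_j)$ over uniform $\xi$. Then the variables $e^*_v-\eta_{t_v}$ are conditionally independent and centred, and they are bounded because $m\in\mathcal M$. The dates $t_v$ are distinct, and $\eta$ is independent of the whole construction. Hoeffding's inequality and (2.1) finish the proof.

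(2) The pieces, measured from their starting levels, are i.i.d. Reflecting a whole piece changes its direction but not its length or goodness. The mean and the tails of the exit time are standard.

With positive probability, a Brownian motion stays in $(-1,1)$ until time $2r$, passes both $0.8$ and $-0.8$ during each interval $[2h,2h+1]$ with $h<r$, and changes sign during $(2r-1,2r)$. Local time is continuous, and it is positive in the interior of the range [20]. So for small $c_1$, with positive probability, the local time gained in each of these $r$ intervals also exceeds $2c_1$ throughout $[-3/4,3/4]$. The rescaled walk and its local times converge jointly, and locally uniformly, to Brownian motion and its local times [21, Chapter 10]. This gives the bound on the probability of being good.

(3) The increments of $\sigma_v^*=\sigma_v/H^2$ are i.i.d. and independent of $H$. They have mean one, an exponential moment and a finite inverse moment. By Chernoff's bound, (i) fails with probability at most $Cn^2e^{-c\Delta}$. On (i) we have $n/33\le\bar N<n$. By part (2), outside an event of probability $Ce^{-ck}$ we then have $k/66\le K\le2k$ and a good piece among the first $k/66$. The marks are independent of $X$, so (iii) fails with further probability at most $Cne^{-c\Delta}$.

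The variable $\log H^2$ has a bounded density. Hence

$$P(\bar N=v)\le C\,\mathbb E\log(\sigma^*_{v+1}/\sigma^*_v)\le C\,\mathbb E(1/\sigma^*_v)\le C/v.$$

Since $\bar N$ is independent of $X$, summing over $v\in[\tau_\kappa,\tau_{\kappa+1})$ with $v\ge n/33$ proves the last claim. □

**Proof of Lemma A.4.** By (i), the supports of $\nu^\pm_{i,0},\dots,\nu^\pm_{i,r-1}$ lie within $C\ell$ of $\bar t_i$, in increasing order and at least $\ell$ apart. Consider the matrix of their moments of orders below $r$ in the variable $(t-\bar t_i)/\ell$. Its entries are bounded. Its determinant is an average of Vandermonde determinants, each at least one.

So $\widehat P_i^\pm(t)$ is a combination of the $r$ averages of $y$, with coefficients bounded by $C(1+|t-\bar t_i|/\ell)^{r-1}$, and this combination reproduces polynomials of degree below $r$. The term $\mu(X_v)$ contributes exactly $M_{S_i}$ to $\widehat P_i^+$ and $M_{S_i-1}$ to $\widehat P_i^-$. By Taylor's theorem at $\bar t_i$, the trend contributes $\beta(t/n)+b_i^\pm(t)$, where

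$$|b_i^\pm(t)|\le Ck^{-s}(1+|t-\bar t_i|/\ell)^r.$$

By (iii), each atom of $\nu^\pm_{i,h}$ is at most $C/\ell$. The squared atoms therefore sum to at most $C\delta_n^2$. With Lemma A.3(1), this proves (1).

For (2), note that reflecting loops preserves the law of $X$, which is independent of $\mathcal C$. Given $\mathcal G$, the orientations of the good loops are thus independent fair signs. Reflecting loop $i$ interchanges $\nu^+_{i,h}$ and $\nu^-_{i,h}$, so it reverses the sign of $b_i^+(\bar t_i)-b_i^-(\bar t_i)$. Given $\mathcal G$, these differences are therefore independent, symmetric and bounded by $C\delta_n$.

In the sum over $J$, piece $i$ has weight $1/n_{S_i}$, and the squared weights add up to $\sum_{j\in J}1/n_j$. Khintchine's inequality bounds the trend terms. Different pieces use different observations, so Lemma A.3(1) gives the same bound for the noise terms. □

## References

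[1] Cohen, A. (2003). *Numerical Analysis of Wavelet Methods.* North-Holland, Amsterdam.

[2] Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1:54–81.

[3] Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. *Stochastic Processes and their Applications*, 106:63–80.

[4] Dong, C. and Linton, O. (2018). Additive nonparametric models with time variable and both stationary and nonstationary regressors. *Journal of Econometrics*, 207:212–236. Numbering follows cemmap working paper CWP59/17.

[5] Dong, C., Linton, O., and Peng, B. (2021). A weighted sieve estimator for nonparametric time series models with nonstationary variables. *Journal of Econometrics*, 222:909–932.

[6] Duffy, J. A. (2015). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787.

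[7] Feng, C. and Hao, C. (2025). The exact limsup constant for once-visited sites of one-dimensional simple random walk. arXiv:2511.21602.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

[9] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

[10] Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*, 12:271–298.

[11] Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*, 87:1543–1560.

[12] Karlsen, H. A., Myklebust, T., and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics*, 35:252–299.

[13] Knight, F. B. (1963). Random walks and a sojourn density process of Brownian motion. *Transactions of the American Mathematical Society*, 109:56–86.

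[14] Lin, Y. and Reuvers, H. (2020). Cointegrating polynomial regressions with power law trends: environmental Kuznets curve or omitted time effects? arXiv:2009.02262.

[15] Ma, T., Verchand, K. A., and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

[16] Major, P. (1988). On the set visited once by a random walk. *Probability Theory and Related Fields*, 77:117–128.

[17] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318.

[18] Phillips, P. C. B. (1998). New tools for understanding spurious regressions. *Econometrica*, 66:1299–1325.

[19] Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Annals of Statistics*, 20:971–1001.

[20] Ray, D. (1963). Sojourn times of diffusion processes. *Illinois Journal of Mathematics*, 7:615–630.

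[21] Révész, P. (2013). *Random Walk in Random and Non-Random Environments*, third edition. World Scientific, Singapore.

[22] Sakhanenko, A. I. (2006). Estimates in the invariance principle in terms of truncated power moments. *Siberian Mathematical Journal*, 47:1113–1127.

[23] Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society*, 87:187–197.

[24] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

[25] Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, 13:689–705.
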